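# The choice of generator in closed-form estimators derived from likelihood equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which generator gives the best closed-form shape estimator in the exponential family of Vila, Nakano and Saulo. Power generators, which give the Ye–Chen estimator, have the largest worst-case asymptotic efficiency, about 0.928, and are asymptotically admissible. Both statements hold even among all Stein moment estimators with two fixed test functions. Admissibility is lost as soon as the shape is bounded below by some $\mu_0>0$, as it is for the Nakagami distribution: an explicit new estimator then has strictly smaller asymptotic variance at every parameter value. The largest gain that a dominating generator can achieve has exact order $\mu_0$ as $\mu_0\to0$.

**Keywords.** Exponential family · Closed-form estimator · Asymptotic efficiency · Admissibility · Stein's method of moments.

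**Mathematics Subject Classification (2010).** 62F10 · 62F12 · 62C15 · 62C20.

## 1 Introduction

The maximum likelihood (ML) estimator of a gamma shape parameter must be computed numerically. A closed-form substitute is obtained by adding a power parameter to the model and solving the likelihood equation of that parameter for the shape. Vila et al. (2024) carried this out for the exponential family
$$
f(x;\mu,\sigma)=\frac{(\mu\sigma)^\mu}{\Gamma(\mu)}\,\frac{|T'(x)|}{T(x)}\exp\{-\mu\sigma T(x)+\mu\log T(x)\},\qquad x,\mu,\sigma>0. \tag{1}
$$
Here a *generator* $T$ is a $C^2$ bijection of $(0,\infty)$ with nonvanishing derivative.

If $Y$ has density (1), then $Z=T(Y)$ is gamma with shape $\mu$ and rate $\mu\sigma$. Hence, for any other generator $S$, the variable $S^{-1}(T(Y))$ follows (1) with generator $S$ and the same parameters. This transformation leaves the ML estimator unchanged, but it changes the closed-form estimator. Every generator therefore supplies an estimator for every member of the family. The aim of this paper is to decide which one should be used.

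The estimator depends on $T$ only through a test function $w_T$, defined in Section 2. Table 1 gives some examples.

**Table 1.** Some generators and their test functions, with $z=e^u$.

| Distribution | $T(x)$ | $w_T(u)$ |
|---|---|---|
| Gamma, inverse gamma, Nakagami | $Cx^r$ | $u-\log C$ |
| New log-generalized gamma | $e^x-1$ | $(1+z^{-1})\log(1+z)\log\log(1+z)$ |
| New exponentiated generalized gamma | $\log(1+x)$ | $z^{-1}(1-e^{-z})\log(e^z-1)$ |
| New modified log-generalized gamma | $\exp(x-1/x)$ | $\sqrt{u^2+4}\,\operatorname{arsinh}(u/2)$ |

The estimator in the first row is that of Ye and Chen (2017). It had appeared earlier as a limit of fractional moment estimators (Cheng and Beaulieu, 2002; Wiens et al., 2003), and Papadatos (2022) derived it from a Stein identity. Estimators based on general test functions were studied by Arnold et al. (2001) and Ebner et al. (2023). To choose among test functions, Nik and Weiß (2023) optimize numerically within parametric classes, for other distributions and at given parameter values. Kume and Walker (2026) note the lack of guidance on this choice and propose a data-driven rule. Full efficiency can be reached with data-dependent test functions (Ebner et al., 2023), and explicit approximations to the ML estimator are available when the shape tends to infinity (Teplitsky and Zimmerman, 2026). We know of no earlier minimaxity or admissibility theorem for fixed test functions, which are the subject of this paper. Our use of a differential inequality along the parameter is modeled on Hodges and Lehmann (1951), and integrating a risk difference over the parameter goes back to Blyth (1951).

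The paper is organized as follows. Section 2 computes the asymptotic variance and derives an identity that compares it with that of the Ye–Chen estimator. Section 3 constructs new estimators, one of which dominates the Ye–Chen estimator on $\{\mu\ge\mu_0\}$. Section 4 proves minimaxity and admissibility on the full parameter space, and finds the order of the possible gain on $\{\mu\ge\mu_0\}$. Section 5 treats particular distributions. All comparisons concern first-order asymptotic variances.

## 2 A change of generator

### 2.1 Test functions

Let $Y_1,\dots,Y_n$ be a random sample from (1). Put $Z_i=T(Y_i)$ and $U_i=\log Z_i$, and denote sample means by bars. For a nonconstant $w\in C^1(\mathbb R)$, define
$$
\widehat\mu_w=\frac{\overline Z\;\overline{w'(U)}}{\overline{Z\,w(U)}-\overline Z\;\overline{w(U)}},\qquad \widehat\sigma=\frac1{\overline Z}. \tag{2}
$$
Replacing $w$ by $c_1w+c_2$, with $c_1\ne0$, does not change $\widehat\mu_w$. The Ye–Chen estimator corresponds to $w(u)=u$. The test function of a generator is defined by
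$$
w_T(\log T(y))=\frac{T'(y)}{T(y)}\,y\log y .
$$

**Proposition 2.1.**

(i) The shape estimator of Vila et al. (2024) is $\widehat\mu_{w_T}$.

(ii) The function $w_T$ is affine if and only if $T(x)=Cx^r$.

(iii) If $w$ is smooth, $w'>0$ and $|w(u)|\le C(1+|u|)$, then $w_T=(w-w(0))/w'(0)$ for some generator $T$.

*Proof.* Let $\phi(t)=\log T(e^t)$, so that $w_T(\phi(t))=t\phi'(t)$. With $y=e^t$,
$$
w_T'(\phi(t))=1+\frac{t\phi''(t)}{\phi'(t)}=1+\log y+\Big[\frac{T''(y)}{T'(y)}-\frac{T'(y)}{T(y)}\Big]y\log y .
$$
Substitution in (2) gives the formula of Vila et al. (2024, Section 3), which proves (i). Since $w_T'(\phi(0))=1$, the function $w_T'$ is constant exactly when $\phi''=0$. This proves (ii).

For (iii), normalize $w(0)=0$ and $w'(0)=1$, and put
$$
t(u)=u\exp\int_0^u\Big(\frac1{w(v)}-\frac1v\Big)dv .
$$
This function is smooth, with $t'>0$ and $t'/t=1/w$. The integral of $1/|w|$ diverges at both ends of the line, so $t$ is a diffeomorphism of $\mathbb R$. Take $\phi$ to be its inverse. ∎

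The estimators (2) belong to a larger class. Let $\mathcal W$ be a *plane*, by which we mean a two-dimensional subspace of $C^1(\mathbb R)$. Its Stein estimator $(\widehat\mu,\widehat\lambda)$ of the shape and the rate solves the linear system
$$
\overline{v'(U)}+\widehat\mu\,\overline{v(U)}-\widehat\lambda\,\overline{Z\,v(U)}=0,\qquad v\in\mathcal W. \tag{3}
$$
This is the class in Example 3.7 of Ebner et al. (2023). It contains the method of moments and score matching with any fixed smooth weight. The estimators (2) are those with $\mathcal W=\operatorname{span}(1,w)$.

### 2.2 Asymptotic variance

Let $\psi$ be the digamma function, and put
$$
p_\mu(u)=\frac{\exp(\mu u-e^u)}{\Gamma(\mu)},\qquad s=\log(\mu\sigma),\qquad a_\mu=\mu\psi'(\mu+1),\qquad q_\mu=1+a_\mu .
$$
The series $\psi'(\mu+1)=\sum_{k\ge1}(\mu+k)^{-2}$ gives $a_\mu<\min\{1,\pi^2\mu/6\}$.

The variable $U$ has density $p_\mu(u+s)$. We write $\mathbb Ef$ for $\mathbb E[f(U)]$ and $\mathbb E^*f$ for $\mathbb E[\sigma Zf(U)]$. Under $\mathbb E^*$, the density of $U$ is $p_{\mu+1}(u+s)$. For $h=w'$, define
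$$
D=\mathbb Eh,\qquad \|h\|^2=\mathbb Eh^2+\mu\operatorname{Var}^*(w),\qquad \mathcal Aw=h+\mu(1-\sigma e^u)w,
$$
and let $\langle\cdot,\cdot\rangle$ be the inner product of this norm. Note that $\|1\|^2=q_\mu$. If $\mathbb Eh^2<\infty$, Lemma A.1 gives
$$
\mathbb Eh^2\le\|h\|^2\le2\,\mathbb Eh^2,\qquad D=\mu(\mathbb E^*w-\mathbb Ew). \tag{4}
$$

We call $(\mu,\sigma)$ *regular* for $\mathcal W$ if $\mathbb E(v')^2<\infty$ for all $v\in\mathcal W$ and the functionals $\mathbb E$ and $\mathbb E^*$ are linearly independent on $\mathcal W$. These are the usual requirements of finite second moments and a nonsingular limiting system. For $\operatorname{span}(1,w)$ they read $\mathbb Eh^2<\infty$ and $D\ne0$.

**Proposition 2.2.** At a regular point, choose a nonzero $w\in\mathcal W$ with $\mathbb E^*w=0$, and let $h=w'$. Then $D\neq0$, and $\sqrt n(\widehat\mu-\mu)$ converges in distribution to $N(0,V)$, where
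$$
V=V_{\mathcal W}(\mu,\sigma)=\mu^2\,\frac{\|h\|^2}{D^2}. \tag{5}
$$

*Proof.* With $\lambda=\mu\sigma$, the system (3) is
$$
(\widehat\mu-\mu)\,\overline{v(U)}-(\widehat\lambda-\lambda)\,\overline{Zv(U)}=-\overline{\mathcal Av(U)} .
$$
By Lemma A.1 and regularity, both estimation errors are $O_P(n^{-1/2})$. Now take $v=w$. Then $\overline{Zw(U)}\to0$ and $\overline{w(U)}\to\mathbb Ew=-D/\mu$, which is nonzero by regularity. Hence
$$
\sqrt n(\widehat\mu-\mu)=\frac\mu D\sqrt n\;\overline{\mathcal Aw(U)}+o_P(1).
$$
By Lemma A.1, $\mathcal Aw$ has mean zero and variance $\|h\|^2$. ∎

At points that are not regular we set $V=\infty$. For the estimator (2) we write $V_w$. In that case (5) holds with the same function $h=w'$ at every regular point. In particular, we recover the known variance of the Ye–Chen estimator,
$$
V_0(\mu)=\mu^2q_\mu .
$$
The ML estimator has asymptotic variance $1/I(\mu)$, where $I(\mu)=\psi'(\mu)-1/\mu$. We define the efficiency by $\operatorname{eff}=1/(IV)$. Since $\mu^2I(\mu)=1-\mu(1-a_\mu)$, the efficiency of the Ye–Chen estimator is
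$$
\operatorname{eff}_0(\mu)=\frac1{(1+a_\mu)\{1-\mu(1-a_\mu)\}}>\frac12 . \tag{6}
$$

### 2.3 A comparison identity

Our comparisons rest on the following kernel and the associated average of $h$:
$$
K_\mu(u)=\sum_{k\ge1}\frac{k}{(\mu+k)^2}\int_0^\infty e^{-(\mu+k)t}p_\mu(u+t)\,dt,\qquad B=\int h(u)K_\mu(u+s)\,du .
$$
Lemma A.2 shows that
$$
0<K_\mu\le\psi'(\mu+1)\,p_\mu . \tag{7}
$$
Primes on $B$ and $D$ denote derivatives in $s$ at fixed $\mu$.

**Lemma 2.3.** Fix $\mu$, and suppose that $h=w'$ satisfies $\mathbb Eh^2<\infty$ for all $s$ in an open interval. On that interval, $D$ and $B$ are $C^1$, $D'=\mu(\mathbb Eh-\mathbb E^*h)$, and
$$
q_\mu D^2\Big(1-\frac{V_w}{V_0}\Big)=2DB'-\|h-D\|^2\qquad\text{if }D\ne0, \tag{8}
$$
$$
B'\ge q_\mu D\Big(1-\sqrt{V_w/V_0}\Big)\qquad\text{if }D>0. \tag{9}
$$

*Proof.* We have $p_\mu'=\mu(p_\mu-p_{\mu+1})$. By Lemma A.2, $K_\mu'=a_\mu p_\mu-\mu\tau_{\mu+1}p_{\mu+1}$, where $\tau_{\mu+1}(u)=O(1+|u|)$. For $s$ in a compact subinterval, both derivatives at $u+s$ are therefore bounded in absolute value by $Cp_\mu(u+s_1)$, where $s_1$ is a smaller point of the interval. So we may differentiate under the integral sign. This gives the formula for $D'$ and, by (A.1),
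$$
B'=a_\mu D-\mu\operatorname{Cov}^*(w,U)=q_\mu D-\langle h,1\rangle .
$$
The left side of (8) equals $q_\mu D^2-\|h\|^2$, so (8) follows on expanding $\|h-D\|^2$. Inequality (9) follows from $\langle h,1\rangle\le\sqrt{q_\mu}\,\|h\|$. ∎

Thus, when $D>0$, an estimator can improve on the Ye–Chen estimator only at scales where $B$ is increasing.

## 3 The new estimators

At a single parameter point, a suitable generator loses no efficiency. The optimal test function below is that of Ebner et al. (2023, Example 3.13). We only add that it comes from a generator.

**Proposition 3.1.** For each $(\mu,\sigma)$ there is a generator whose estimator has efficiency one at $(\mu,\sigma)$.

*Proof.* Let $w(u)=1/\mu-\tau_\mu(u+s)$, with $\tau_\mu$ as in Lemma A.2. That lemma shows that Proposition 2.1(iii) applies. From the definition of $\tau_\mu$,
$$
\mathcal Aw=u+s-\psi(\mu)+1-\sigma e^u .
$$
This is the score for $\mu$, and the equation also shows that $\mathbb Eh^2<\infty$. By (A.1), $\mathbb Ew=-I(\mu)$ and $\mathbb E^*w=1/\mu-\operatorname{Cov}(\sigma Z,U)=0$. Hence $D=\mu I(\mu)$, $\|h\|^2=I(\mu)$ and $V_w=1/I(\mu)$. ∎

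This generator depends on the unknown parameters. The next one requires only a lower bound on the shape. For $\varepsilon>0$, put
$$
w_\varepsilon(u)=u-\varepsilon\log(1+e^{-u}).
$$
By Proposition 2.1(iii), $w_\varepsilon$ comes from a generator. Its estimator is
$$
\widetilde\mu_\varepsilon=\frac{\overline Z\,\big\{1+\varepsilon\,\overline{(1+Z)^{-1}}\big\}}{\overline{Z\ell}-\overline Z\;\overline\ell},\qquad \ell_i=\log Z_i-\varepsilon\log\Big(1+\frac1{Z_i}\Big). \tag{10}
$$

**Theorem 3.2.** Let $\mu_0>0$ and $0<\varepsilon\le\mu_0/(2\mu_0+2)$. Then
$$
V_{w_\varepsilon}(\mu,\sigma)<V_0(\mu)\qquad\text{for all }\mu\ge\mu_0\text{ and all }\sigma>0 .
$$
More precisely, at all these points,
$$
1-\frac{V_{w_\varepsilon}}{V_0}\ge\frac{\varepsilon}{5(\mu+1)}\;\mathbb E\Big[\frac1{1+Z}\Big]\,\mathbb E\Big[\frac Z{(1+Z)^2}\Big]. \tag{11}
$$

*Proof.* Put $g(u)=1/(1+e^u)$, $\beta=\mathbb Eg$ and $\rho=-g'=g(1-g)$. Then $h=1+\varepsilon g$ and $1<D<3/2$. Since $|\rho'|\le\rho$, integration by parts and Lemma A.2(iii) give
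$$
B'=\varepsilon\int\rho(u)K_\mu(u+s)\,du\ge\frac{\varepsilon\,\mathbb E\rho}{2(\mu+1)} .
$$

Next we bound $\operatorname{Var}(g)$. Since $1-g(U)=Zg(U)$, we have $1-\beta=\mathbb E^*g/\sigma$ and $\mathbb E\rho=\mathbb E^*g^2/\sigma$. Jensen's inequality gives $\mathbb E\rho\ge(1-\beta)\mathbb E^*g$. Applying (4) to $g$ gives $\mathbb E^*g=\beta-\mathbb E\rho/\mu$. Therefore
$$
\operatorname{Var}(g)=\beta(1-\beta)-\mathbb E\rho\le\frac{(1-\beta)\,\mathbb E\rho}{\mu}.
$$

By (4), $\|h-D\|^2\le2\varepsilon^2\operatorname{Var}(g)$. Since $2\varepsilon/\mu\le1/(\mu+1)$, identity (8) yields
$$
q_\mu D^2\Big(1-\frac{V_{w_\varepsilon}}{V_0}\Big)\ge\varepsilon\,\mathbb E\rho\,\Big[\frac1{\mu+1}-\frac{2\varepsilon(1-\beta)}\mu\Big]\ge\frac{\varepsilon\beta\,\mathbb E\rho}{\mu+1}.
$$
Finally, $q_\mu D^2<5$. ∎

## 4 Large sample optimality

We first show that a plane with good efficiency at small shapes must contain the constants. Such a plane gives an estimator of the form (2).

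**Proposition 4.1.** If the plane $\mathcal W$ contains no nonzero constant, then
$$
\limsup_{\mu\to0}\ \inf_{\sigma>0}\operatorname{eff}_{\mathcal W}(\mu,\sigma)\le1-\frac4{e^2-1}<0.38 .
$$

*Proof.* Let $\mu\le1$, $L=2/\mu$ and $s=-L$, so that $U$ has density
$$
p(u)=\frac{\mu}{\Gamma(\mu+1)}\exp\{\mu u-2-e^{u-L}\}.
$$
We need only consider those $\mu$ for which this point is regular. Take $w$ as in Proposition 2.2, normalized by $\|h\|=1$. Below, $C$ denotes constants that do not depend on $\mu$.

The space $\mathcal W$ is finite-dimensional and contains no nonzero constant. Hence $(\int_{-A}^A(v')^2)^{1/2}$ is a norm on $\mathcal W$ for some $A$. Since $p\ge\mu/C$ on $[-A,A]$,
$$
w(0)^2\le C\int_{-A}^Ah^2\le C/\mu .
$$
Also $\mu\,\mathbb E^*w^2\le1$ and $\mathbb P^*(L\le U\le L+1)=\int_0^1p_{\mu+1}\ge1/C$. So $w(b)^2\le C/\mu$ for some $b\in[L,L+1]$.

Let $j=\mu\,\mathbf 1_{[0,b]}/p$. As $\mu\to0$,
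$$
\mathbb E[hj]=\mu\{w(b)-w(0)\}\to0,\qquad \mathbb Ej=\mu b\to2,
$$
$$
\mathbb Ej^2=\Gamma(\mu+1)\int_{-\mu(b-L)}^2\exp\{y+e^{-y/\mu}\}\,dy\to e^2-1 .
$$
With $c=2/(e^2-1)$, the Cauchy–Schwarz inequality gives
$$
D^2=\{\mathbb E[h(1-cj)]\}^2+o(1)\le\mathbb E(1-cj)^2+o(1)=1-\frac4{e^2-1}+o(1).
$$
The efficiency equals $D^2/(\mu^2I(\mu))$, and $\mu^2I(\mu)\to1$. ∎

The next result shows that, at any given shape, the Ye–Chen estimator cannot be beaten by a margin that is uniform in the scale.

**Theorem 4.2.** Assume one of the following:

(a) every parameter point is regular for $\operatorname{span}(1,w)$;

(b) $w=w_T$ for a generator $T$, and there is $\mu_1$ such that every point with $\mu\ge\mu_1$ is regular.

Then
$$
\limsup_{\sigma\to\infty}V_w(\mu,\sigma)\ge V_0(\mu)\qquad\text{for every }\mu>0 .
$$

*Proof.* By Lemma A.3 we may assume $h\ge0$. Fix $\mu$, and suppose that $V_w\le(1-\delta)^2V_0$ for all $s>s_0$, where $0<\delta<1$. By (7), $0<B\le\psi'(\mu+1)D$. Then (9) gives
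$$
B'\ge\delta q_\mu D\ge rB,\qquad r=\frac{\delta q_\mu}{\psi'(\mu+1)} .
$$
Consequently there is $c>0$ such that
$$
D\ge ce^{rs}\qquad\text{for all large }s. \tag{12}
$$

In case (a), choose $0<\nu<\min\{r,\mu\}$. For $s\ge\log2$ we have $p_\mu(u+s)\le Ce^{\nu s}p_\nu(u)$. Regularity at shape $\nu$ gives $\int hp_\nu<\infty$. Hence $D=O(e^{\nu s})$, which contradicts (12).

In case (b), fix $v$ with $e^v\le\mu/2$ and $\int_{-\infty}^vp_\mu\le1/32$. On $(-\infty,v]$ we have $p_\mu'\ge\mu p_\mu/2$, so $\int_{-\infty}^up_\mu\le2p_\mu(u)/\mu$ there. Since $w$ is nondecreasing and $\mathbb Eh^2\le q_\mu D^2\le2D^2$,
$$
w(v-s)-\mathbb Ew\le\int_{-\infty}^{v-s}h(u)\,\mathbb P(U\le u)\,du\le\frac2\mu\,\mathbb E\big[h\,\mathbf 1_{\{U+s\le v\}}\big]\le\frac D{2\mu}.
$$
By (4), $w(v-s)\le\mathbb E^*w-D/(2\mu)$. As $\mathbb E^*w$ is nonincreasing in $s$, (12) shows that $|w(u)|$ grows exponentially as $u\to-\infty$. Thus $1/|w|$ is integrable near $-\infty$. But the substitution $u=\phi(t)$ from Proposition 2.1 turns $du/w_T(u)$ into $dt/t$, and $|t|\to\infty$ as $u\to-\infty$. This is a contradiction. ∎

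Combining these two results gives minimaxity.

**Theorem 4.3.** For every plane $\mathcal W$, and in particular for every generator,
$$
\inf_{\mu,\sigma>0}\operatorname{eff}_{\mathcal W}(\mu,\sigma)\le\inf_{\mu>0}\operatorname{eff}_0(\mu).
$$
Power generators attain equality.

*Proof.* If some point is not regular, the left side is zero. If $\mathcal W$ contains no nonzero constant, use Proposition 4.1 and (6). Otherwise use Theorem 4.2(a). ∎

We now determine exactly when the Ye–Chen estimator is admissible.

**Theorem 4.4.** Let $M\subset(0,\infty)$ be a nonempty set of shapes.

(i) If $\inf M=0$ and a plane satisfies $V_{\mathcal W}\le V_0$ on $M\times(0,\infty)$, then $\mathcal W=\operatorname{span}(1,u)$. In particular, the only generators with this property are $T(x)=Cx^r$.

(ii) If $\inf M>0$, some generator satisfies $V_{w_T}<V_0$ everywhere on $M\times(0,\infty)$.

*Proof.* Part (ii) follows from Theorem 3.2. For (i), Proposition 4.1 and (6) show that $\mathcal W=\operatorname{span}(1,w)$. The hypothesis gives $\mathbb Eh^2\le q_\mu D^2$, that is,
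$$
\operatorname{Var}(h)\le a_\mu D^2\le\frac{\pi^2}6\,\mu D^2\qquad\text{on }M\times(0,\infty).
$$

We first use small shapes to show that $h$ differs from a nonzero constant by a square integrable function. For each integer $L\ge32$, choose $\mu\in M$ with $\mu\le1/L$, and take $s=-L$. Let $D_L\neq0$ be the value of $D$ at this point. The density of $U$ is at least $\mu e^{-3}$ on $[-L,L]$, so
$$
\int_{-L}^L\Big(\frac h{D_L}-1\Big)^2du\le\frac{e^3\pi^2}6<36 .
$$
By the triangle inequality on $[-32,32]$,
$$
2|D_L|\le\Big(\int_{-32}^{32}h^2\Big)^{1/2}\le14|D_L| .
$$
Hence a subsequence of $D_L$ has a finite nonzero limit, which we may take to be $1$ after rescaling $w$. Fatou's lemma then gives $h-1\in L^2(\mathbb R)$.

Now fix any $\mu\in M$. Both $p_\mu$ and $K_\mu$ lie in $L^1\cap L^2$, and the convolution of two $L^2$ functions vanishes at infinity. Therefore
$$
D\to1\quad\text{and}\quad B\to\int K_\mu\qquad\text{as }s\to\pm\infty .
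$$
The function $D$ is continuous and never zero, so it is positive. By (8), $2DB'\ge\|h-D\|^2\ge0$. Thus $B$ is nondecreasing and has equal limits at the two ends, so $B'=0$. It follows that $\|h-D\|=0$, and $h$ is constant. The statement about generators follows from Proposition 2.1(ii). ∎

The last theorem measures the passage from one case of Theorem 4.4 to the other. Define
$$
\mathcal G(\mu_0)=\sup\Big\{1-\frac{V_w(\mu,\sigma)}{V_0(\mu)}\Big\},
$$
where the supremum is over $\mu\ge\mu_0$, $\sigma>0$, and all $w$ such that $V_w\le V_0$ throughout $[\mu_0,\infty)\times(0,\infty)$. This is the largest relative gain that an estimator (2) can make at one point of the restricted model without losing at another.

**Theorem 4.5.** There are absolute constants $c,C>0$ such that
$$
c\,\mu_0\le\mathcal G(\mu_0)\le C\mu_0,\qquad 0<\mu_0\le1 .
$$
The estimator (10) with $\varepsilon=\mu_0/4$ achieves the lower bound.

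*Proof.* The lower bound is (11) at $\mu=\sigma=1$. For the upper bound, suppose that $V_w\le V_0$ on $[\mu_0,\infty)\times(0,\infty)$. By Lemma A.3 we may assume $h\ge0$. Then $D>0$ and, by (8), $B'\ge0$ for all $\mu\ge\mu_0$.

*Step 1: $h$ is nonincreasing.* For fixed $\sigma$, (7) and Lemmas A.2(iii) and A.3 give
$$
\Big|\frac B{\int K_\mu}-h(-\log\sigma)\Big|\le2(\mu+1)\psi'(\mu+1)\,\mathbb E|h-h(-\log\sigma)|\to0\qquad(\mu\to\infty).
$$
For each $\mu$, the function $B$ is nondecreasing in $\sigma$. Hence so is $h(-\log\sigma)$.

*Step 2: a bound for $B'$.* Let $\eta$ be the least number in $[0,1]$ such that
$$
h(u+1/\mu_0)\ge(1-\eta)h(u)\qquad\text{for all }u .
$$
By (7) and Step 1, the function
$$
\psi'(\mu+1)D-B=\int h(u-s)\{\psi'(\mu+1)p_\mu(u)-K_\mu(u)\}\,du
$$
is nondecreasing in $s$. By Lemma 2.3, it follows that $B'\le a_\mu(\mathbb Eh-\mathbb E^*h)$.

By the beta–gamma identity we can write $U=U^*-\xi/\mu$, where $U^*$ has the law of $U$ under $\mathbb P^*$ and $\xi$ is an independent standard exponential variable. For $\mu\ge\mu_0$,
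$$
h(U^*)\ge(1-\eta)^{\lceil\xi\rceil}h(U)\ge\{1-\eta(\xi+1)\}h(U).
$$
We have $\mathbb E(\xi+1)^2=5$ and $\mathbb Eh^2\le2D^2$. The Cauchy–Schwarz inequality therefore gives $\mathbb Eh-\mathbb E^*h\le4\eta D$. Substituting in (8),
$$
q_\mu D^2\Big(1-\frac{V_w}{V_0}\Big)+\operatorname{Var}(h)\le8a_\mu\eta D^2,\qquad\mu\ge\mu_0. \tag{13}
$$
In particular $1-V_w/V_0\le4\eta$, and it remains to bound $\eta$.

*Step 3: $\eta\le64e^6\mu_0$.* Since $\eta\le1$, we may assume $\mu_0\le1/(64e^3)$. Fix $u$, and take $\mu=\mu_0$ and $s=-u-2/\mu_0$. By (13),
$$
\operatorname{Var}(h)\le16\mu_0\eta D^2 .
$$
For $v\le0$ we have $p_{\mu_0}(v)\ge\mu_0e^{\mu_0v-1}$. So each of the events $\{U\le u\}$ and $\{U\ge u+1/\mu_0\}$ has probability at least $e^{-3}$. As $h$ is nonincreasing,
$$
\operatorname{Var}(h)\ge e^{-3}\{D-h(u)\}_+^2,\qquad \operatorname{Var}(h)\ge e^{-6}\{h(u)-h(u+1/\mu_0)\}^2 .
$$
The first inequality gives $0<D\le2h(u)$. The second then gives
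$$
\Big(1-\frac{h(u+1/\mu_0)}{h(u)}\Big)^2\le64e^6\mu_0\,\eta .
$$
Taking the supremum over $u$ yields $\eta^2\le64e^6\mu_0\eta$, as required. ∎

**Remark 4.6.** Theorems 4.3 and 4.4 cover all planes, whereas Theorem 4.5 is proved only for the estimators (2). None of these results applies to data-dependent test functions, or to overidentified systems with three or more test functions.

## 5 Particular distributions

### 5.1 Gamma distribution

Here all shapes are allowed, so the Ye–Chen estimator is minimax and admissible. Formula (6) gives the following values.

| $\mu$ | 0.1 | 0.4 | 0.5 | 1 | 2 | 5 |
|---|---|---|---|---|---|---|
| $\operatorname{eff}_0(\mu)$ | 0.957 | 0.928 | 0.929 | 0.943 | 0.964 | 0.984 |

Numerically, the bound in Theorem 4.3 is $0.928$ and is reached near $\mu=0.41$. No proof above uses this value.

### 5.2 Nakagami and scaled inverse chi-squared distributions

For the Nakagami distribution, $Z=Y^2$ and $\mu\ge1/2$ by definition. By Theorem 3.2, the estimator (10) with $\varepsilon=1/6$ has strictly smaller asymptotic variance than the usual logarithmic estimator on the whole parameter space. The same holds for the scaled inverse chi-squared distribution with $\nu\ge1$ degrees of freedom, where $Z=1/Y$ and $\mu=\nu/2$. The estimator (10) depends on the unit of measurement, but the improvement holds in every unit.

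### 5.3 New log-generalized and exponentiated generalized gamma distributions

For these two distributions, the estimator built from the distribution's own generator has worst-case efficiency zero. To see this, fix $t>0$, take $s=-t/\mu$ and let $\mu\to0$. Then $\mu U$ converges in distribution to $t-\xi$, with $\xi$ standard exponential. By (4) and (5),
$$
\operatorname{eff}\le(1+o(1))\,\frac{D^2}{\mathbb Eh^2}.
$$

For $T(x)=e^x-1$ we have, with $z=e^u$,
$$
h=1+\Big[1-\frac{\log(1+z)}z\Big]\log\log(1+z).
$$
This function is bounded for $u\le0$ and tends to infinity as $u\to\infty$. Hence $\mathbb Eh^2\to\infty$ and $|D|\le\{\mathbb P(U>0)\,\mathbb Eh^2\}^{1/2}+O(1)$. The upper limit of the efficiency is thus at most $1-e^{-t}$, which tends to zero as $t\to0$.

For $T(x)=\log(1+x)$ we have
$$
h=1+\Big[e^{-z}-\frac{1-e^{-z}}z\Big]\log(e^z-1).
$$
This function has limit $1$ at $u=-\infty$ and limit $0$ at $u=+\infty$. Hence $D$ and $\mathbb Eh^2$ both tend to $e^{-t}$. The upper limit of the efficiency is at most $e^{-t}$, which tends to zero as $t\to\infty$.

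In both models, applying the Ye–Chen formula to the values $T(Y_i)$ raises the worst-case efficiency from zero to the optimal value in Theorem 4.3.

## Appendix A. Some technical results

We use two classical inequalities for a random variable $X$ with density $e^{-\Phi}$ on $\mathbb R$, where $\Phi''>0$. For locally Lipschitz $f$,
$$
\operatorname{Var}f(X)\le\mathbb E\Big[\frac{f'(X)^2}{\Phi''(X)}\Big],\qquad \operatorname{Var}f(X)\le12\operatorname{Var}(X)\,\mathbb E[f'(X)^2].
$$
The first is due to Brascamp and Lieb (1976) and the second to Bobkov (1999). By truncation, finiteness of a right side implies that $f(X)$ is square integrable.

**Lemma A.1.** Let $w\in C^1(\mathbb R)$, $h=w'$ and $\mathbb Eh^2<\infty$. Then $\mathbb Ew^2$ and $\mathbb E^*w^2$ are finite, and
$$
\mu\operatorname{Var}^*(w)\le\mathbb Eh^2,\qquad \mathbb E\,\mathcal Aw=0,\qquad \mathbb E(\mathcal Aw)^2=\mathbb Eh^2+\mu\,\mathbb E^*w^2 .
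$$

*Proof.* The densities of $U$ under $\mathbb P$ and $\mathbb P^*$ both have $\Phi''(u)=\mu\sigma e^u$. The first inequality above gives
$$
\operatorname{Var}^*(w)\le\mathbb E^*\Big[\frac{h^2}{\mu\sigma Z}\Big]=\frac{\mathbb Eh^2}\mu,
$$
and the second gives $\mathbb Ew^2<\infty$.

If $p$ is the density of $U$, then $\mathcal Aw=(wp)'/p$. For compactly supported $w$, the two identities follow by integration by parts. In general, let $w_N(u)=\chi(u/N)w(u)$, where $\chi$ is a smooth cutoff equal to one near zero. Then $w_N'\to h$ in $L^2(\mathbb P)$ and $w_N\to w$ in $L^2(\mathbb P^*)$. The last identity, applied to differences, shows that $\mathcal Aw_N$ is a Cauchy sequence in $L^2(\mathbb P)$. Its pointwise limit is $\mathcal Aw$, so both identities pass to the limit. ∎

For $a>0$, let
$$
\tau_a(u)=\frac1{p_a(u)}\int_u^\infty\{v-\psi(a)\}p_a(v)\,dv
$$
be the Stein kernel of $p_a$. If $X$ has density $p_a$, Fubini's theorem gives the standard identity
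$$
\operatorname{Cov}(f(X),X)=\mathbb E[\tau_a(X)f'(X)], \tag{A.1}
$$
whenever the right side converges absolutely.

**Lemma A.2.**

(i) The function $\tau_a$ is smooth, $\tau_a'<0$, and $0<\tau_a(u)\le C_a(1+|u|)$.

(ii) The kernel $K_\mu$ satisfies (7), and $K_\mu'=a_\mu p_\mu-\mu\tau_{\mu+1}p_{\mu+1}$.

(iii) If $\rho>0$ and $|\rho'|\le\rho$, then
$$
\int\rho(u)K_\mu(u+s)\,du\ge\frac{\mathbb E\rho}{2(\mu+1)}.
$$
In particular, $\int K_\mu\ge1/(2\mu+2)$.

*Proof.* The Fourier transform of $p_a$ is $\varphi_a(\omega)=\Gamma(a+i\omega)/\Gamma(a)$. The transform of $\int_0^\infty e^{-bt}p_a(\cdot+t)\,dt$ is $\varphi_a(\omega)/(b+i\omega)$. By (A.1), the transform of $\tau_ap_a$ is
$$
\varphi_a(\omega)\,\frac{\psi(a+i\omega)-\psi(a)}{i\omega}=\varphi_a(\omega)\sum_{k\ge0}\frac1{(a+k)(a+k+i\omega)} .
$$
By uniqueness of Fourier transforms,
$$
\tau_a(u)=\sum_{k\ge0}\frac1{a+k}\int_0^\infty\exp\{-kt-e^u(e^t-1)\}\,dt .
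$$
Every term is positive and has a negative derivative. The term $k=0$ is $O(1+|u|)$, and the others sum to at most $\sum_{k\ge1}1/\{k(a+k)\}$. Smoothness is clear from the definition of $\tau_a$. This proves (i).

The bound (7) follows from $p_\mu(u+t)\le e^{\mu t}p_\mu(u)$ for $t\geq0$. Put $b_k=\mu+k$. Since $\mu\varphi_{\mu+1}=(\mu+i\omega)\varphi_\mu$, the transform of $a_\mu p_\mu-\mu\tau_{\mu+1}p_{\mu+1}$ is
$$
\varphi_\mu\sum_{k\ge1}\Big[\frac\mu{b_k^2}-\frac{\mu+i\omega}{b_k(b_k+i\omega)}\Big]=-i\omega\,\varphi_\mu\sum_{k\ge1}\frac k{b_k^2(b_k+i\omega)} .
$$
This is $-i\omega$ times the transform of $K_\mu$. The functions involved are continuous and integrable, so (ii) follows.

For (iii), we have $\rho(u-t)\ge e^{-t}\rho(u)$ for $t\geq0$. Hence
$$
\int\rho(u)K_\mu(u+s)\,du=\sum_{k\ge1}\frac k{b_k^2}\int_0^\infty e^{-b_kt}\,\mathbb E\rho(U-t)\,dt\ge\mathbb E\rho\sum_{k\ge1}\frac k{b_k(b_k+1)(b_k+2)} .
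$$
Telescoping twice, the last sum equals $\sum_{j\ge1}1/\{2b_j(b_j+1)\}=1/(2b_1)$. ∎

**Lemma A.3.** Suppose that all points with $\mu\ge\mu_1$ are regular for $\operatorname{span}(1,w)$. Then, for each fixed $\sigma$,
$$
\mathbb E|h-h(-\log\sigma)|\to0\qquad\text{as }\mu\to\infty,
$$
and $h$ does not change sign.

*Proof.* The density of $U$ is
$$
\frac{\mu^\mu e^{-\mu}}{\Gamma(\mu)}\exp\{-\mu(\sigma e^u-1-u-\log\sigma)\},
$$
and the first factor is $O(\sqrt\mu)$. Outside any fixed neighborhood of $-\log\sigma$, this density is at most $O(\sqrt\mu\,e^{-c\mu})$ times the density at $(\mu_1,\sigma)$, for some $c>0$. The limit follows because $h$ is continuous and is integrable at $(\mu_1,\sigma)$.

If $h$ took both signs, then for some large $\mu$ the continuous function $\sigma\mapsto D$ would take both signs. It would then vanish somewhere, contrary to regularity. ∎
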